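# A Short Analysis of Randomized Training for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** A soft margin Support Vector Machine can be trained by solving small quadratic programs on randomly chosen examples. Balcázar, Dai, Tanaka and Watanabe proved that their algorithm of this kind needs at most $6\delta\ln m$ iterations on average, for $m$ examples in $\mathbb R^n$ and soft margin parameter $1/k$, and that the combinatorial dimension $\delta$ is at most $k(n+1)$. We give a short, self-contained proof that uses no duality, no Karush–Kuhn–Tucker conditions and no nondegeneracy assumption. The proof also halves the iteration bound and gives $\delta\le n+2k-1$, which is tight.

**Keywords** Support Vector Machine · Soft margin · Random sampling · Combinatorial dimension

## 1 Introduction

A *Support Vector Machine* (SVM) classifies points by a hyperplane, which is obtained from labeled examples by convex quadratic programming. In the soft margin version, an example may fall on the wrong side of its margin at a cost, and the cost is scaled by a parameter $D=1/k$. When the number $m$ of examples is much larger than the number $n$ of attributes, one would like to train on a few examples at a time.

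Balcázar, Dai, Tanaka and Watanabe [2] achieved this by adapting Clarkson's reweighting method [6]. Their main result [2, Theorem 4.3] is that their algorithm OptSoftMargin stops after at most $6\delta\ln m$ iterations on average, where the combinatorial dimension satisfies $\delta\le k(n+1)$.

Most of their proof is a reduction to the hard margin case. Following Bennett and Bredensteiner [3], they dualize the problem and rewrite the dual in terms of "composed examples", the centroids of $k$ equally labeled examples. They then dualize again. A five-part lemma, derived from the Karush–Kuhn–Tucker conditions under a nondegeneracy assumption, relates the solutions of the first and last problems. Two further lemmas transfer violators and the known hard margin dimension bound back to the original examples. Brise and Gärtner [5] have since streamlined Clarkson's method, but they start from the abstract properties that this reduction supplies. We know of no earlier simplification of the reduction itself.

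In this paper we dispense with the reduction. Once the normal vector is fixed, the optimal threshold of each class is its $k$th smallest score, and the behavior of violators follows immediately. To bound $\delta$, we observe that being a basis is expressed by strict inequalities, so a basis can be moved into general position. It then has at most $n+1$ points on the two margin hyperplanes, at most $k-1$ on the wrong side of each, and no others. Thus $\delta\le n+2k-1$. This bound is tight, which settles a question left open in [2]. Finally, one potential function bounds the expected number of iterations by $2\delta\log_2m<3\delta\ln m$.

Several ingredients are known. The description by sorted scores appears in Bern and Eppstein [4]. It is an instance of the Rockafellar–Uryasev formula [12], which Takeda and Sugiyama [14] applied to SVMs. Points on the margin were counted by Pontil and Verri [10], and margin errors by Schölkopf et al. [13]. Adding the two counts is considered, and rejected as inconclusive, in the remark ending Sect. 4 of [2]. Similar counts that exclude degenerate data occur in [9, 11]. Our step is to apply the standard device of perturbation to a single basis, which makes the count valid for all data.

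On the probabilistic side, Lemma 3.2(b) is Clarkson's observation (see also [7]), and Lemma 4.1 is the sampling lemma of Gärtner and Welzl [8]. We prove both. Our potential is a form of the usual relative entropy potential for multiplicative weights [1], and the idea of controlling the weight of violators only in expectation is used in [5].

## 2 Soft Margins and Random Sampling

We are given points $\boldsymbol x_i\in\mathbb R^n$ with labels $y_i\in\{+1,-1\}$, for $i\in X=\{1,\dots,m\}$, and an integer $k\ge1$.

*Remarks on Notation* Examples are identified with their indices, so two examples may be located at the same point. The two *classes* of a set $R\subseteq X$ are written $R_+$ and $R_-$. We call $R$ *full* if both have at least $k$ elements, and *short* otherwise. The *score* of example $i$ at a vector $\boldsymbol w$ is $s_i(\boldsymbol w)=y_i\,\boldsymbol w\cdot\boldsymbol x_i$.

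The training problem on $R$ is the following. It is problem (P2) of [2], with $t_+=\theta_+$ and $t_-=-\theta_-$.

Soft Margin Problem (P)

$$
\begin{array}{ll}
\text{min.} & \dfrac12\|\boldsymbol w\|^2-t_+-t_-+\dfrac1k\displaystyle\sum_{i\in R}\xi_i\\[2mm]
\text{w.r.t.} & \boldsymbol w,\ t_+,\ t_-,\ \text{and } \xi_i\ (i\in R),\\[1mm]
\text{s.t.} & s_i(\boldsymbol w)\ge t_{y_i}-\xi_i\quad\text{and}\quad \xi_i\ge0\qquad(i\in R).
\end{array}
$$

As in [2], we assume that $X$ is full and that the centroids of $k$-element subsets of $X_+$ can be strictly separated by a hyperplane from those of $X_-$. We call this the *separability assumption*.

An example $i$ is *misclassified* by $(\boldsymbol w,t_+,t_-)$ if $s_i(\boldsymbol w)<t_{y_i}$. The optimal thresholds need not be unique. For a full set $R$, *the solution on $R$* is the optimal triple that misclassifies fewer than $k$ examples in each class of $R$. This is the choice made in [2, Lemma 3.2(c) and the remark after Lemma 4.1]; its existence and uniqueness are shown below. The set $V(R)$ of *violators* consists of the examples outside $R$ that this solution misclassifies.

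If $R$ is short, then (P) is unbounded, because the threshold of a class with fewer than $k$ elements can be sent to $+\infty$. Accordingly, we let $V(R)$ consist of all $i\notin R$ with $|R_{y_i}|<k$. The algorithm in [2] leaves this case unspecified. It cannot just be skipped: with $k=1$ and a single negative example, the first full sample would take $m/r$ draws of size $r$ on average.

The algorithm is shown in Fig. 1. Its parameter $d$ is taken to be $\delta$ in [2]; we allow any integer $d\ge\delta$. Each example has a weight $u_i$, and $u(A)=\sum_{i\in A}u_i$. To *sample*, we give $u_i$ tickets to each example $i$, draw $r$ tickets uniformly without replacement, and let $R$ be the set of their holders. If $m\le r$, we take $R=X$.

```
procedure OptSoftMargin
    u_i ← 1 for every i in X;   r ← 6d²;
    repeat
        sample R using r tickets;
        compute V(R), solving (P) on R if R is full;
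        if u(V(R)) ≤ u(X)/(3d) then u_i ← 2u_i for every i in V(R);
    until V(R) = ∅;
    return the solution on R;
end-procedure.
```

**Fig. 1** The training algorithm of [2]

## 3 A Formulation by Sorted Scores

### 3.1 Elimination of the Slacks and Thresholds

For a full set $R$, let $\mu_R(\boldsymbol w)$ be the mean of the $k$ smallest scores in $R_+$ plus the mean of the $k$ smallest scores in $R_-$. The separability assumption says exactly that $\mu_X(\boldsymbol w)>0$ for some $\boldsymbol w$. Put

$$G_R(\boldsymbol w)=\tfrac12\|\boldsymbol w\|^2-\mu_R(\boldsymbol w).$$

Since $\mu_R$ is a minimum of finitely many linear functions, $G_R$ is strictly convex and tends to infinity with $\|\boldsymbol w\|$. It therefore has a unique minimizer $\boldsymbol w_R$. We write $g(R)=G_R(\boldsymbol w_R)$.

**Lemma 3.1** *The solution on a full set $R$ consists of $\boldsymbol w_R$ and, as thresholds, the $k$th smallest scores at $\boldsymbol w_R$ in $R_+$ and in $R_-$.*

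*Proof* Fix $\boldsymbol w$. With optimal slacks, a class $R_y$ with threshold $t$ contributes

$$-t+\frac1k\sum_{i\in R_y}\max\{0,\,t-s_i(\boldsymbol w)\}$$

to the objective. The right derivative in $t$ is $-1+|\{i\in R_y:s_i(\boldsymbol w)\le t\}|/k$. So the least minimizer is the $k$th smallest score, and it is the only minimizer that misclassifies fewer than $k$ elements of $R_y$. The contribution there is minus the mean of the $k$ smallest scores. What remains to be minimized is $G_R(\boldsymbol w)$. □

### 3.2 Properties of Violators and Bases

To treat short and full sets together, put $g(R)=-\infty$ for short $R$. For every $R$, define

$$c(R)=\min(k,|R_+|)+\min(k,|R_-|),\qquad \phi(R)=(c(R),g(R)),$$

and order the values of $\phi$ lexicographically. A *basis* of $S\subseteq X$ is an inclusion-minimal $B\subseteq S$ with $\phi(B)=\phi(S)$. The *combinatorial dimension* $\delta$ is the largest size of a basis of any $S\subseteq X$.

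**Lemma 3.2** *Let $R\subseteq S\subseteq X$.*

(a) *We have $\phi(R)\le\phi(S)$, with equality if and only if $S\cap V(R)=\emptyset$. If equality holds and $R$ is full, then $\boldsymbol w_R=\boldsymbol w_S$, and at this vector $R$ and $S$ have the same $k$ smallest scores in each class.*

(b) *If $S$ meets $V(R)$, then so does every basis $B$ of $S$.*

*Proof* (a) Suppose that $R$ is short. If $S$ meets $V(R)$, then $c(S)>c(R)$. Otherwise $c(S)=c(R)<2k$, so $S$ is short and $\phi(S)=\phi(R)$.

Suppose that $R$ is full. Adding examples cannot raise the $k$ smallest scores, so $G_S\ge G_R$. As $\boldsymbol w_R$ is the unique minimizer of $G_R$, we get $g(S)\ge g(R)$, with equality if and only if $G_S(\boldsymbol w_R)=G_R(\boldsymbol w_R)$, in which case $\boldsymbol w_S=\boldsymbol w_R$. This condition says that the $k$ smallest scores at $\boldsymbol w_R$ are unchanged in each class. Equivalently, no example of $S\setminus R$ scores below the $k$th smallest score of its class in $R$. By Lemma 3.1, this means $S\cap V(R)=\emptyset$.

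(b) If $B$ misses $V(R)$, then so does $R\cup B$. Part (a) gives $\phi(R)=\phi(R\cup B)\ge\phi(B)=\phi(S)$, and hence $S$ misses $V(R)$. □

*Remark* Our $\delta$ is the parameter of [2]. There, bases are defined through the map $\phi_2$ that sends a full set $R$ to the hard margin solution for its composed examples. For fixed $\boldsymbol w$, the best thresholds in that problem are, up to sign, the two means in $\mu_R(\boldsymbol w)$. Thus $\phi_2(R)$ consists of $\boldsymbol w_R$ and these two means. These data determine $g(R)$, so by (a), nested full sets agree under $\phi_2$ exactly when they agree under $\phi$. Short sets do not affect $\delta$, since their bases have fewer than $2k$ elements and a basis of $X$ has at least $2k$. Taking the maximum over all $S$ is the standard definition, and it is the one required by inequality (2) of [2].

## 4 Analysis of the Algorithm

We first show that the violators of a sample carry little weight on average.

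**Lemma 4.1** *Let $m>r$, and let $R$ be sampled with any positive integer weights. Then $p=u(V(R))/u(X)$ satisfies $\mathrm E[p]\le\delta/(r+1)$.*

*Proof* Draw one more ticket, and let $i$ be its holder. No ticket of a violator is among the first $r$. So, given the first $r$ tickets, the probability that $i\in V(R)$ is $u(V(R))/(u(X)-r)\ge p$. Hence $\mathrm E[p]\le\Pr[i\in V(R)]$.

Now condition instead on the unordered set of all $r+1$ tickets. Let $S$ be the set of their holders, and fix a basis $B$ of $S$. If $i\in V(R)$, then $i$ holds only one of these tickets. Moreover $S\cap V(R)=\{i\}$, so $i\in B$ by Lemma 3.2(b). At most $|B|\le\delta$ of the tickets have a holder with these two properties, and each of the $r+1$ tickets is equally likely to be last. □

Next we bound the size of a basis.

**Lemma 4.2** $\delta\le n+2k-1$.

*Proof* For a full set $R$, let $\gamma(R)=\max_{\|\boldsymbol v\|\le1}\mu_R(\boldsymbol v)\ge 0$. Since $\mu_R$ is positively homogeneous, minimizing $G_R$ along rays gives $g(R)=-\gamma(R)^2/2$.

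Let $B$ be a basis. We may assume that $B$ is full, since otherwise $|B|<2k$. By separability, $\gamma(B)\ge\gamma(X)>0$. Together with the minimality of $B$, this gives

$$\gamma(B)>0,\qquad\text{and}\qquad\gamma(B\setminus\{i\})>\gamma(B)\quad\text{whenever $i\in B$ and $B\setminus\{i\}$ is full.}\tag{1}$$

We bound $|B|$ using only (1).

Moving every point by at most $\varepsilon$ changes each value of $\gamma$ by at most $2\varepsilon$. So (1) survives all sufficiently small perturbations, and we may assume the following general position property.

(∗) For any $n+2$ distinct examples $a_+\in B_+$, $a_-\in B_-$ and $i_1,\dots,i_n\in B$, the $n$ vectors $\boldsymbol x_i-\boldsymbol x_{a_{y_i}}$, for $i\in\{i_1,\dots,i_n\}$, are linearly independent.

Indeed, (∗) asks that finitely many determinants be nonzero. Each is a nonzero polynomial in the coordinates of the points, so their product does not vanish identically on any open ball.

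Consider the solution on the perturbed set $B$. Its vector $\boldsymbol w_B$ is nonzero, because $g(B)<0=G_B(\boldsymbol 0)$. We compare each score in $B$ with the threshold of its class.

*No score is above its threshold.* Suppose that the score of $i$ is. Then $k$ examples of its class have strictly smaller scores at $\boldsymbol w_B$, and hence throughout a neighborhood of $\boldsymbol w_B$. So $B\setminus\{i\}$ is full, and $G_{B\setminus\{i\}}=G_B$ in that neighborhood. A local minimum of a convex function is global, so $g(B\setminus\{i\})=g(B)$, contrary to (1).

*At most $2(k-1)$ scores are below their thresholds*, since each threshold is a $k$th smallest score.

*At most $n+1$ scores equal their thresholds.* Each threshold is attained, say by $a_+$ and $a_-$. If $n$ further examples attained theirs, the $n$ independent vectors in (∗) would all be orthogonal to $\boldsymbol w_B\ne\boldsymbol 0$.

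Therefore $|B|\le2(k-1)+n+1$. □

We can now prove the main result.

**Theorem 4.3** *For every integer $d\ge\delta$, OptSoftMargin returns the solution on $X$, and its expected number of iterations is at most $2d\log_2m$. In particular, for $d=\delta$ the expectation is at most $6\delta\ln m$, where*

$$\delta\le n+2k-1\le k(n+1).$$

*This is $O(n\ln m)$ for fixed $k$, and more generally for $k=O(n)$.*

*Proof* The bounds on $\delta$ follow from Lemma 4.2 and the identity $k(n+1)-(n+2k-1)=(k-1)(n-1)$.

When the algorithm stops, $V(R)=\emptyset$. By Lemmas 3.2(a) and 3.1, $R$ is then full and has the same solution as $X$. If $m\le r$ there is only one iteration, so assume $m>r$.

Fix a basis $B$ of $X$, so that $2\le|B|\le d$, and put

$$\Phi=\sum_{i\in B}\log_2\frac{u(X)}{u_i}.$$

Initially $\Phi\le d\log_2m$. At all times $\Phi\ge1$, because some element of $B$ has at most half of the total weight.

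Let $T\le\infty$ be the number of iterations, and let $p_j$ be the ratio $u(V(R))/u(X)$ in iteration $j$, before any doubling. We claim that each iteration $j<T$ changes $\Phi$ by an amount

$$\Delta\Phi\le 3dp_j-1.\tag{2}$$

If no weights are doubled, then $\Delta\Phi=0$ and $3dp_j>1$. If weights are doubled, then $B$ meets $V(R)$ by Lemma 3.2(b), and so

$$\Delta\Phi=|B|\log_2(1+p_j)-|B\cap V(R)|\le3dp_j-1.$$

This proves (2). The total decrease of $\Phi$ never exceeds $d\log_2m-1$, and a final iteration has $p_T=0$. Hence, for every $N$,

$$\sum_{j=1}^{\min(T,N)}(1-3dp_j)\le d\log_2m.\tag{3}$$

Given any history that reaches iteration $j$, Lemma 4.1 bounds the expectation of $3dp_j$ by $3d^2/(r+1)<1/2$. Taking expectations in (3) therefore gives

$$\frac12\sum_{j=1}^N\Pr[T\ge j]\le d\log_2m.$$

Letting $N\to\infty$, we obtain $\mathrm E[T]\le2d\log_2m<3d\ln m$. □

*Two Remarks on the Combinatorial Dimension* First, Lemma 4.2 is tight for all $n$ and $k$. Let $X$ consist of $k$ negative and $k-1$ positive examples at the origin, and one positive example at each standard unit vector $\boldsymbol e_1,\dots,\boldsymbol e_n$. For $\|\boldsymbol v\|\le1$ we have

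$$\mu_X(\boldsymbol v)\le\frac1k\min_jv_j\le\frac1{k\sqrt n},$$

with equality at $\boldsymbol v=(1,\dots,1)/\sqrt n$. Thus $\gamma(X)=1/(k\sqrt n)>0$. If $X\setminus\{i\}$ is full, then $i$ is positive and $n\ge2$. When $\boldsymbol x_i=\boldsymbol 0$, the same $\boldsymbol v$ gives $\gamma(X\setminus\{i\})\ge2/(k\sqrt n)$. When $\boldsymbol x_i=\boldsymbol e_j$, the normalized sum of the other unit vectors gives $\gamma(X\setminus\{i\})\ge1/(k\sqrt{n-1})$. Every deletion therefore lowers $\phi$, and $X$ is a basis with $n+2k-1$ elements.

Second, separability was used only to obtain $\gamma(B)>0$. Without it, append to each $\boldsymbol x_i$ a new coordinate $\varepsilon y_i$. For small $\varepsilon>0$ this preserves the other inequalities in (1) and makes $\gamma(B)\ge2\varepsilon$. The count in $\mathbb R^{n+1}$ then gives $\delta\le n+2k$. With this bound on $\delta$, the iteration bound holds for every full data set.

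## 5 Application to Support Vector Regression

Given $m\ge2$ points $\boldsymbol x_i\in\mathbb R^n$ with real responses $z_i$, the soft tube regression problem (P2\*) of [2] is problem (P) for $2m$ examples in $\mathbb R^{n+1}$. The positive examples are $(\boldsymbol x_i,z_i+\epsilon)$ and the negative ones are $(\boldsymbol x_i,z_i-\epsilon)$. Theorem 4.3 thus gives the following, which contains Theorem 5.2 of [2].

**Corollary 5.1** *If the shifted examples satisfy the separability assumption, then $\delta\le n+2k$, and OptSoftMargin with $d=\delta$ solves the regression problem in at most $2\delta\log_2(2m)\le6\delta\ln m$ iterations on average.*
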